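\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PO}{\mathbb P_\Omega}
\newcommand{\R}{\mathbb R}
\setlist[enumerate]{label=(\roman*)}

\title{Approximating the maximum entropy principle\\ with injective monotones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injective monotones of the uncertainty preorder (majorization) have maximizers that are unique up to permutation, and were proposed by Hack, Braun and Gottwald as a way to generalize the maximum entropy principle. We give two sharp limits on how closely they can imitate that principle when there are at least three outcomes. First, an injective monotone can have maximizers that depend on regular linear constraints with a given concave modulus of continuity $\omega$, locally and up to a constant, if and only if $\int_0^1 dr/\omega(r)<\infty$. Thus every H\"older exponent below one is possible, while Lipschitz dependence is not. Second, the Gibbs distributions that an injective monotone reproduces always form a nowhere dense set, yet this set can fill all but an arbitrarily small fraction of the simplex. One construction gives both positive statements. It produces upper semicontinuous, quasiconcave injective monotones that are uniformly close to Shannon entropy, and whose maximizers on all compact convex sets are uniformly close to the maximum entropy solutions.
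\end{abstract}

\section{Introduction}

A \emph{monotone} of a preordered space $(X,\preceq)$ is a function $u:X\to\R$ with $u(x)\le u(y)$ whenever $x\preceq y$. It is an \emph{injective monotone} if it takes equal values only on equivalent elements. Hack, Braun and Gottwald \cite{HBG} introduced this class. They proved that it consists of the monotones whose maximizers on any set are mutually equivalent maximal elements, and that it is nonempty whenever the preorder has a countable multi-utility \cite[Propositions 3 and 5]{HBG}.

Their motivating case is the uncertainty preorder on probability distributions. There, an injective monotone extends to arbitrary constraint sets, up to permutation, the uniqueness that Jaynes' maximum entropy principle \cite{Jaynes} has on convex ones. They observe, however, that their procedure for removing ties from a strict monotone does not apply to Shannon entropy. Their existence proof also gives no control over how the selected distribution changes with the constraints.

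Uniqueness is only one reason to maximize entropy. Under linear constraints, the principle also returns Gibbs distributions, and its answer varies smoothly with the data. Here, we determine how much of these two properties an injective monotone can keep when there are at least three outcomes. Under regular linear constraints, an error $\delta$ in the data can be made to move the maximizer by only $O(\delta\log^2(1/\delta))$, locally uniformly, but no injective monotone achieves $O(\delta\log(1/\delta))$. The exact threshold is Osgood's integral condition. Likewise, an injective monotone can reproduce all Gibbs distributions outside a set of arbitrarily small volume, but the exceptional set always contains a dense open set.

Section \ref{sec:example} recalls the maximum entropy principle, and Section \ref{sec:stable} states the main result, Proposition \ref{prop:main}. In Section \ref{sec:construction} we construct injective monotones from Shannon entropy. Section \ref{sec:osgood} proves the lower bound on the modulus of continuity, and shows that for upper semicontinuous injective monotones it already holds for a single fixed energy function. Section \ref{sec:gibbs} treats the Gibbs distributions. Earlier work and borrowed ideas are discussed in Section \ref{sec:discussion}.

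\section{Example: maximum entropy under linear constraints}\label{sec:example}

Throughout, $\Omega=\{1,\dots,n\}$ with $n\ge3$. We write $\PO\subseteq\R^n$ for the probability simplex, $o$ for the uniform distribution, $p^\downarrow$ for the nonincreasing rearrangement of $p$, and $|\cdot|$ for the Euclidean norm. A set or function is \emph{symmetric} if it is invariant under permutations of the coordinates. The \emph{uncertainty preorder} is
\[
p\preceq_U q\iff \sum_{i\le k}p_i^\downarrow\ge\sum_{i\le k}q_i^\downarrow\quad\text{for all }k<n.
\]
By Rado's theorem \cite{MOA}, $p\preceq_U q$ if and only if $q$ is a convex combination of permutations of $p$. Two distributions are equivalent, $p\sim q$, exactly when they are permutations of each other. Hence an injective monotone is symmetric. It increases strictly when we average two unequal entries, and when we move a nonuniform distribution towards $o$.

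Let $H(p)=-\sum_ip_i\log p_i$ be Shannon entropy, with the natural logarithm. The function $H+\frac12|\cdot|^2$ is concave on $\PO$. We will often use the following standard fact. If $f+\frac\kappa2|\cdot|^2$ is concave, with $\kappa>0$, and $x$ maximizes $f$ on a convex set $B$, then
\begin{equation}\label{eq:strong}
f(x)-f(y)\ge\tfrac\kappa2|x-y|^2\qquad\text{for all }y\in B.
\end{equation}
Whenever a function $f$ has exactly one maximizer on $B$, we denote it by $x_f(B)$. By \eqref{eq:strong}, $x_H(B)$ exists for every nonempty compact convex $B\subseteq\PO$.

A \emph{linear constraint} is a pair $(E,c)\in\R^{d\times n}\times\R^d$. Its constraint set is $B(E,c)\coloneqq\{p\in\PO\mid Ep=c\}$. We call the constraint \emph{regular} if the rows of $E$ together with $(1,\dots,1)$ are linearly independent and $B(E,c)$ contains a distribution of full support. The regular pairs form an open set $\mathcal L_d$. On this set, maximum entropy solutions vary smoothly, even after a linear perturbation of $H$. This is well known, and Appendix \ref{app:phi} includes a proof.

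\begin{lemma}\label{lem:phi}
For $(E,c)\in\mathcal L_d$ and $v\in\R^n$, let $\Phi(E,c,v)$ be the maximizer of $H(p)-\langle v,p\rangle$ on $B(E,c)$. Then $\Phi$ is smooth, its values have full support, and $|\Phi(E,c,v)-\Phi(E,c,v')|\le|v-v'|$.
\end{lemma}

Every $p$ of full support is the Gibbs distribution of the energy $-\log p$. More precisely, put
\[
L_p(q)\coloneqq-\langle\log p,\,q-p\rangle,\qquad B_p\coloneqq\{q\in\PO\mid L_p(q)=0\}.
\]
Then $L_p(q)$ is the derivative of $H$ at $p$ in the direction $q-p$. Concavity gives $H(q)\le H(p)+L_p(q)$, so $x_H(B_p)=p$.

\section{Stable monotones}\label{sec:stable}

No injective monotone of $\preceq_U$ is continuous on the interior of $\PO$, because it is injective on the set of strictly decreasing positive distributions, which is open and has dimension $n-1\ge2$. In particular, none is concave. We therefore ask for regularity of the maximizers instead.

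A \emph{modulus} is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. By concavity, $\omega(r)/r$ is nonincreasing. A modulus is \emph{Osgood} if
\[
\int_0^1\frac{dr}{\omega(r)}=\infty .
\]
Moduli that equal $r$ or $r\log(1/r)$ near zero are Osgood. Those that equal $r\log^2(1/r)$, or $r^\alpha$ with $0<\alpha<1$, are not.

\begin{definition}[Stability]
A function $u:\PO\to\R$ is \emph{$\omega$-stable} if it has exactly one maximizer on the constraint set of every regular linear constraint and if, for every $d$ and every compact $K\subseteq\mathcal L_d$, there is a constant $C$ such that
\[
\big|x_u(B(E,c))-x_u(B(E',c'))\big|\le C\,\omega\big(|(E,c)-(E',c')|\big)
\]
for all $(E,c),(E',c')\in K$.
\end{definition}

\begin{definition}[Agreement set]
The \emph{agreement set} $A_u$ of $u:\PO\to\R$ consists of the distributions $p$ of full support that maximize $u$ on $B_p$.
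\end{definition}

Entropy is $\omega$-stable for every modulus, and $A_H$ is the whole interior of the simplex. For injective monotones, we have the following.

\begin{proposition}\label{prop:main}
Let $|\Omega|\ge3$ and let $\omega$ be a modulus.
\begin{enumerate}
\item $(\PO,\preceq_U)$ has an $\omega$-stable injective monotone if and only if $\omega$ is not Osgood.
\item The agreement set of every injective monotone is nowhere dense in $\PO$.
\item If $\omega$ is not Osgood and $\varepsilon>0$, there is an $\omega$-stable injective monotone whose agreement set contains a compact set of normalized volume at least $1-\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from Propositions \ref{prop:construction} and \ref{prop:osgood} below, and (ii) is Proposition \ref{prop:gibbs}. For (iii), take an open set $O\subseteq\R$ that contains $\mathbb Q$ and has measure at most $\varepsilon/n^2$. Let $G$ consist of the distributions with no entry in $O$. This set is compact, symmetric and totally disconnected, and its elements have full support. Under normalized volume, each entry has density $(n-1)(1-t)^{n-2}\le n$, so $G$ has volume at least $1-\varepsilon$. Now apply Proposition \ref{prop:construction} with this $G$.
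\end{proof}

Both obstructions come from requiring real values. If we compare distributions by entropy and break ties lexicographically in $p^\downarrow$, we obtain a total preorder that extends $\preceq_U$, ties only permutations, and selects $x_H(B)$ from every nonempty compact convex $B$. No real-valued function represents this preorder.

\section{Relating injective monotones to Shannon entropy}\label{sec:construction}

Recall that $u$ is \emph{quasiconcave} if all sets $\{u\ge s\}$ are convex, and \emph{upper semicontinuous} if they are all closed. An upper semicontinuous injective monotone has a maximizer, unique up to permutation, on every nonempty closed subset of $\PO$.

\begin{proposition}\label{prop:construction}
Let $\omega$ be a modulus that is not Osgood, let $0<\varepsilon\le\frac12$, and let $G\subseteq\PO$ be compact, symmetric and totally disconnected. There is an upper semicontinuous, quasiconcave injective monotone $u$ of $\preceq_U$, with $|u-H|\le\varepsilon$, such that the following hold.
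\begin{enumerate}
\item For every nonempty compact convex $B\subseteq\PO$, the maximizer $x_u(B)$ exists and $|x_u(B)-x_H(B)|\le2\varepsilon$. On these sets, $B\mapsto x_u(B)$ is uniformly continuous in the Hausdorff distance.
\item For such $B$, we have $x_u(B)=x_H(B)$ whenever $x_H(B)\in G$.
\item $u$ is $\omega$-stable.
\end{enumerate}
\end{proposition}

The idea is to replace the sets $\{H\ge s\}$ by sets $\{H\ge\tau_s\}$, where the threshold $\tau_s$ is a function on the simplex that is nearly constant. The thresholds rise with $s$, but never at two inequivalent points at the same time. This is what removes the ties.

We need two lemmas, proved in Appendices \ref{app:psi} and \ref{app:tau}. In both, $\omega$, $\varepsilon$ and $G$ are as in Proposition \ref{prop:construction}. The first provides a smooth counterpart of the countable separating families in \cite{HBG}.

\begin{lemma}\label{lem:psi}
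There are smooth, symmetric, compactly supported functions $\psi_k:\R^n\to[-1,1]$, $k\ge1$, with the following properties.
\begin{enumerate}
\item If $p,q\in\PO$ and $p\not\sim q$, then $\psi_k(p)=1$ and $\psi_k(q)=-1$ for some $k$.
\item $\nabla\psi_k=0$ on $G$ for every $k$.
\item For every $k$ there is $\eta_k>0$ such that, on all of $\R^n$,
\[
\eta_k|\nabla\psi_k|\le\varepsilon2^{-k}\,\omega\big(\eta_k(1-|\psi_k|)\big).
\]
\end{enumerate}
\end{lemma}

Given positive integers $j_1<j_2<\cdots$, consider the square waves $R_k(\sigma)\coloneqq(-1)^{\lfloor2^{j_k}\sigma\rfloor}$. For $s\ge0$ and $p\in\R^n$, define
\begin{equation}\label{eq:tau}
\tau_s(p)\coloneqq\lim_{N\to\infty}\int_0^s\prod_{k=1}^N\big(1+\psi_k(p)R_k(\sigma)\big)\,d\sigma .
\end{equation}
For fixed $p$, this is the distribution function of a dyadic Riesz product \cite{Riesz}.

\begin{lemma}\label{lem:tau}
The integers $j_k$ can be chosen so that the limit \eqref{eq:tau} exists, is continuous in $(s,p)$, is nondecreasing in $s$, is symmetric and $C^2$ in $p$, and satisfies the following for all $s,t\ge0$.
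\begin{enumerate}
\item $\tau_0=0$, and $|\tau_s-s|$, $|\nabla\tau_s|$ and the operator norm $\|\nabla^2\tau_s\|$ are at most $\varepsilon$.
\item $\nabla\tau_s=0$ on $G$.
\item $|\nabla\tau_t(p)-\nabla\tau_s(p)|\le\varepsilon\,\omega(|\tau_t(p)-\tau_s(p)|)$ for every $p$.
\item If $p,q\in\PO$ and $p\not\sim q$, there is $s'>s$ such that $\tau_{s'}(p)=\tau_s(p)$ or $\tau_{s'}(q)=\tau_s(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:construction}]
Define
\begin{equation}\label{eq:u}
u(p)\coloneqq\max\{s\ge0\mid\tau_s(p)\le H(p)\},\qquad F_s\coloneqq H-\tau_s .
\end{equation}
The maximum exists because $\tau_0=0\le H$ and $\tau_s\ge s-\varepsilon$. By continuity, $\tau_{u(p)}(p)=H(p)$, and therefore $|u-H|\le\varepsilon$.

By Lemma \ref{lem:tau}(i), $F_s+\frac14|\cdot|^2$ is concave. Hence, for $s\ge0$, the set $\{u\ge s\}=\{F_s\ge0\}$ is closed, convex and symmetric. So $u$ is upper semicontinuous and quasiconcave, and it is a monotone by Rado's theorem. If $u(p)=u(q)=s$ with $p\not\sim q$, then Lemma \ref{lem:tau}(iv) contradicts the maximality of $s$ in \eqref{eq:u} at $p$ or at $q$. Thus $u$ is an injective monotone.

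(i) Let $s=\max_Bu$. For every $t>s$ we have $F_t<0$ on $B$. Letting $t\downarrow s$, we obtain
\begin{equation}\label{eq:max}
F_s\le0\text{ on }B,\quad\text{with equality exactly at the maximizers of }u\text{ on }B.
\end{equation}
Thus $u$ and $F_s$ have the same maximizers on $B$. By \eqref{eq:strong} there is only one, $x=x_u(B)$. With $z=x_H(B)$, \eqref{eq:strong} and \eqref{eq:max} give
\begin{equation}\label{eq:compare}
\tfrac12|x-z|^2\le H(z)-H(x)\le\tau_s(z)-\tau_s(x).
\end{equation}
The right-hand side is at most $\varepsilon|x-z|$, so $|x-z|\le2\varepsilon$.

Now let $B'$ be another nonempty compact convex set, at Hausdorff distance $\delta$ from $B$, and let $x'=x_u(B')$. By symmetry we may assume $u(x')\ge s$, that is, $F_s(x')\ge0$. Choose $y\in B$ with $|y-x'|\le\delta$. Then
\[
\tfrac14|x-y|^2\le-F_s(y)\le F_s(x')-F_s(y)\le|H(x')-H(y)|+\varepsilon\delta .
\]
Since $H$ is uniformly continuous, so is $B\mapsto x_u(B)$.

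(ii) If $z\in G$, then $\nabla\tau_s(z)=0$. The right-hand side of \eqref{eq:compare} is then at most $\frac\varepsilon2|x-z|^2$, which forces $x=z$.

(iii) Let $K\subseteq\mathcal L_d$ be compact. By Lemma \ref{lem:phi}, $\Phi$ is Lipschitz on $K\times\{|v|\le\varepsilon\}$, say with constant $C_1$. Its values there lie in a set $\{p\in\PO\mid\min_ip_i\ge b\}$ with $b>0$. On that set, all the functions $F_s$ have a common Lipschitz constant $C_2$.

Take $(E,c),(E',c')\in K$ at distance $\delta$. Let $x,x'$ be the corresponding maximizers of $u$, labelled so that $s\coloneqq u(x)\le s'\coloneqq u(x')$. Put $v=\nabla\tau_s(x)$ and $v'=\nabla\tau_{s'}(x')$. For $q\in B(E,c)$ and $0<\lambda\le1$, concavity and \eqref{eq:max} give
\[
\lambda\big(H(q)-H(x)\big)\le H(x+\lambda(q-x))-H(x)\le\tau_s(x+\lambda(q-x))-\tau_s(x).
\]
Dividing by $\lambda$ and letting $\lambda\to0$ shows that $x=\Phi(E,c,v)$. Likewise, $x'=\Phi(E',c',v')$.

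The point $y\coloneqq\Phi(E,c,v')$ lies in $B(E,c)$ and satisfies $|y-x'|\le C_1\delta$ and $|x-y|\le|v-v'|$. Since $\tau_{s'}(x')=H(x')$ and $F_s(y)\le0$, we have
\[
0\le\tau_{s'}(x')-\tau_s(x')=F_s(x')\le F_s(x')-F_s(y)\le C_1C_2\delta .
\]
Parts (i) and (iii) of Lemma \ref{lem:tau} now yield
\begin{align*}
|x-x'|&\le C_1\delta+|\nabla\tau_s(x)-\nabla\tau_s(x')|+|\nabla\tau_s(x')-\nabla\tau_{s'}(x')|\\
&\le C_1\delta+\varepsilon|x-x'|+\varepsilon\,\omega(C_1C_2\delta).
\end{align*}
As $\varepsilon\le\frac12$, $\omega$ is concave and $\delta\le\operatorname{diam}K$, it follows that $|x-x'|\le C\omega(\delta)$ with $C$ independent of the two constraints.
\end{proof}

\section{Relating injective monotones to Osgood's condition}\label{sec:osgood}

The lower bound needs only a segment of energy functions, and constraints arbitrarily close to the uniform distribution. For $\theta\in[0,1]$, put
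\[
E_\theta\coloneqq(1-\theta,0,\dots,0,-\theta),\qquad\ell_\theta(p)\coloneqq\langle E_\theta,p-o\rangle,\qquad\mu(p)\coloneqq\tfrac2n-p_1-p_n .
\]
On $\PO$ we have
\begin{equation}\label{eq:ell}
\ell_{\theta'}=\ell_\theta+(\theta'-\theta)\mu,\qquad|\mu|\le1,\qquad|\mu(p)-\mu(q)|\le2|p-q|.
\end{equation}
Fix any $c_0\in(0,\frac1n)$, and let $Q\coloneqq[0,1]\times(0,c_0)$. The constraints $\ell_\theta=c$, with $(\theta,c)$ in the closure of $Q$, form a compact subset of $\mathcal L_1$, because $o+c(1,0,\dots,0,-1)$ has full support and satisfies $\ell_\theta=c$.

We call an injective monotone $u$ \emph{effective on $Q$} if it attains a maximum $V(\theta,c)$ on $\{p\in\PO\mid\ell_\theta(p)=c\}$ for every $(\theta,c)\in Q$. The maximizer is then unique, by Lemma \ref{lem:basic}(ii) below, and we denote it by $x(\theta,c)$. We study the inequality
\begin{equation}\label{eq:mod}
|x(\theta,c)-x(\theta,c')|\le C\,\omega(|c-c'|).
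\end{equation}

\begin{proposition}\label{prop:osgood}
Let $\omega$ be an Osgood modulus and let $u$ be an injective monotone of $\preceq_U$ that is effective on $Q$. There is no constant $C$ for which \eqref{eq:mod} holds for all $\theta\in[0,1]$ and $c,c'\in(0,c_0)$. In particular, no injective monotone is $\omega$-stable.
\end{proposition}

This assumes no continuity or convexity of $u$, and no continuity of the maximizer in $\theta$. For upper semicontinuous $u$, even a constant that depends on the energy function is impossible.

\begin{proposition}\label{prop:single}
Let $\omega$ be an Osgood modulus and let $u$ be an upper semicontinuous injective monotone of $\preceq_U$. There is a $\theta\in[0,1]$ such that no constant $C$ makes \eqref{eq:mod} hold for all $c,c'\in(0,c_0)$.
\end{proposition}

For the proofs, define for $t\le u(o)$
\[
h_t(\theta)\coloneqq\sup\{\ell_\theta(p)\mid u(p)\ge t\},\qquad y_t(\theta)\coloneqq x(\theta,h_t(\theta)),
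\]
the latter whenever $h_t(\theta)\in(0,c_0)$. By \eqref{eq:ell}, each $h_t$ is $1$-Lipschitz. Moreover, $h_t$ is nonincreasing in $t$. The next lemma is proved in Appendix \ref{app:basic}. Its part (iv) is a version of Shephard's lemma from consumer theory.

\begin{lemma}\label{lem:basic}
Let $u$ be an injective monotone that is effective on $Q$, and let $(\theta,c)\in Q$.
\begin{enumerate}
\item If $\ell_\theta(p)>c$, then $u(p)<V(\theta,c)$. In particular, $V(\theta,\cdot)$ is strictly decreasing.
\item Every maximizer on $\{\ell_\theta=c\}$ is nonincreasing and has equal entries wherever $E_\theta$ does. Hence it is unique, and $V(\theta,c)=V(\theta',c')$ implies $x(\theta,c)=x(\theta',c')$.
\item If $h_t(\theta)>c$, then $V(\theta,c)>t$. If $h_t(\theta)<c$, then $V(\theta,c)<t$. In particular, $h_{V(\theta,c)}(\theta)=c$.
\end{enumerate}
If $x(\alpha,\cdot)$ is continuous for every $\alpha\in[0,1]$, then the following also hold.
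\begin{enumerate}[resume]
\item $h_t'(\alpha)=\mu(y_t(\alpha))$ for almost every $\alpha$ with $h_t(\alpha)\in(0,c_0)$.
\item If $u$ is upper semicontinuous and $t=V(\theta,c)$, then $y_t(\alpha)\to x(\theta,c)$ as $\alpha\to\theta$.
\end{enumerate}
\end{lemma}

Call a point of $Q$ \emph{tame} if there are a neighbourhood of it in $Q$ and a constant $C$ such that \eqref{eq:mod} holds whenever $(\theta,c)$ and $(\theta,c')$ lie in that neighbourhood. Near a tame point, injectivity forces the maximizer to stay fixed when the constraint is tilted about it.

\begin{lemma}\label{lem:rigid}
Let $\omega$ be Osgood. Let $u$ be an injective monotone that is effective on $Q$, with $x(\theta,\cdot)$ continuous for every $\theta$.
\begin{enumerate}
\item If $(\theta_0,h_t(\theta_0))$ is a tame point of $Q$, then $y_t$ is constant near $\theta_0$.
\item Some point of $Q$ is not tame.
\end{enumerate}
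\end{lemma}

\begin{proof}
(i) Put $c_*=h_t(\theta_0)$. Choose $\rho>0$ and $C$ such that \eqref{eq:mod} holds on the rectangle $I\times[c_*-2\rho,c_*+2\rho]\subseteq Q$, where $I=[0,1]\cap[\theta_0-\rho,\theta_0+\rho]$.

Consider two functions $h_{t_1}\ge h_{t_2}$ whose values at $\theta_0$ are within $\rho$ of $c_*$. Their graphs over $I$ stay in the rectangle. By Lemma \ref{lem:basic}(iv) and \eqref{eq:ell}, their difference $D$ satisfies $|D'|\le2C\omega(D)$ almost everywhere on $I$. Let $\Lambda(r)=\int_1^rd\sigma/\omega(\sigma)$. Then $\Lambda\circ D$ is $2C$-Lipschitz on every subinterval of $I$ where $D>0$. Since $\Lambda(r)\to-\infty$ as $r\to0$, either $D=0$ on all of $I$, or
\begin{equation}\label{eq:bihari}
D(\theta)>0\quad\text{and}\quad\Lambda(D(\theta))\le\Lambda(D(\theta_0))+2C\qquad\text{for all }\theta\in I.
\end{equation}

For $|c-c_*|<\rho$, let $g_c\coloneqq h_{V(\theta_0,c)}$, so that $g_c(\theta_0)=c$. The dichotomy gives $h_t=g_{c_*}$ on $I$. Fix $\theta\in I$. By \eqref{eq:bihari}, the map $c\mapsto g_c(\theta)$ is strictly increasing and continuous. Hence, for $c'<c<c''$ in this range, Lemma \ref{lem:basic}(iii) gives
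\[
V(\theta_0,c'')<V(\theta,g_c(\theta))<V(\theta_0,c').
\]
If the monotone function $V(\theta_0,\cdot)$ is continuous at $c$, it follows that $V(\theta,g_c(\theta))=V(\theta_0,c)$. By Lemma \ref{lem:basic}(ii), this means
\[
x(\theta,g_c(\theta))=x(\theta_0,c).
\]
Such values of $c$ are dense, and both sides are continuous in $c$. The identity therefore holds at $c_*$ too, where it reads $y_t(\theta)=y_t(\theta_0)$.

(ii) Take $0<c<c_0/(n-1)$, and put $t=V(0,c)$ and $z=x(0,c)$. The set $\{u\ge t\}$ is symmetric and $h_t(0)=c$. So all entries of its elements are at most $\frac1n+c$, and hence at least $\frac1n-(n-1)c$. This gives $h_t\le(n-1)c<c_0$. Also $h_t(\theta)\ge\ell_\theta(z)>0$, because $z$ is nonincreasing and not uniform. Thus $y_t$ is defined on all of $[0,1]$.

If every point were tame, (i) would give $z=y_t(0)=y_t(1)$. By Lemma \ref{lem:basic}(ii), we would have both $z_2=\dots=z_n$ and $z_1=\dots=z_{n-1}$. Since $n\ge3$, this makes $z$ uniform, a contradiction.
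\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:osgood}]
Such a constant would make every $x(\theta,\cdot)$ continuous and every point of $Q$ tame, contrary to Lemma \ref{lem:rigid}(ii). An $\omega$-stable injective monotone would be effective on $Q$ and would have such a constant, because these constraints lie in a compact subset of $\mathcal L_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
By upper semicontinuity, $u$ is effective on $Q$. For $N\in\mathbb N$, let $S_N$ be the set of $\theta$ for which \eqref{eq:mod} holds with $C=N$ for all $c,c'\in(0,c_0)$. Suppose that these sets cover $[0,1]$. Then every $x(\theta,\cdot)$ is continuous.

Each $S_N$ is closed. Indeed, let $\alpha\to\theta$ within $S_N$, and put $t=V(\theta,c)$ and $t'=V(\theta,c')$. By Lemma \ref{lem:basic}(v), we can pass to the limit in
\[
|y_t(\alpha)-y_{t'}(\alpha)|\le N\omega(|h_t(\alpha)-h_{t'}(\alpha)|).
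\]

Let $Z$ be the closure of the set of $\theta$ for which some $(\theta,c)\in Q$ is not tame. It is nonempty by Lemma \ref{lem:rigid}(ii). By Baire's theorem, there are an open interval $J$ and an $N$ with $\emptyset\ne Z\cap J\subseteq S_N$. Put $Z'=Z\cup\{0,1\}$. After increasing $N$, we have $Z'\cap J\subseteq S_N$. Choose a point $(\theta_0,c_*)$ that is not tame, with $\theta_0\in J$, and choose $\rho>0$ such that
\[
[\theta_0-2\rho,\theta_0+2\rho]\subseteq J,\qquad[c_*-3\rho,c_*+3\rho]\subseteq(0,c_0).
\]
We reach a contradiction by proving \eqref{eq:mod}, with one constant, for all $\theta\in[0,1]$ within $\rho$ of $\theta_0$ and all $c<c'$ within $\rho$ of $c_*$.

If $\theta\in Z'$, the constant $N$ works. Otherwise, put $z=x(\theta,c)$ and $z'=x(\theta,c')$. The function $D(\alpha)\coloneqq\ell_\alpha(z')-\ell_\alpha(z)$ is affine, with slope $\mu(z')-\mu(z)$ and $D(\theta)=c'-c>0$. Move from $\theta$ in a direction in which $D$ does not increase. Stop at the first point of $Z'$ or after distance $\rho$, whichever comes first, and call the endpoint $\theta_1$. We claim that, for every $\alpha$ in the closed segment between $\theta$ and $\theta_1$,
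\begin{equation}\label{eq:transport}
z=x(\alpha,\ell_\alpha(z))\qquad\text{and}\qquad z'=x(\alpha,\ell_\alpha(z')).
\end{equation}

This is clear for $\alpha=\theta$, so let $\alpha\ne\theta$. Take $e$ with $|e-c_*|\le2\rho$, and let $t=V(\alpha,e)$. Between $\theta$ and $\alpha$, the function $h_t$ stays within $3\rho$ of $c_*$. The segment from $\theta$ to $\alpha$, with $\alpha$ removed, avoids $Z$. So $y_t$ is constant there by Lemma \ref{lem:rigid}(i), and its value is $x(\alpha,e)$ by Lemma \ref{lem:basic}(v). Evaluating at $\theta$ gives
\[
x(\alpha,e)=x\big(\theta,\ell_\theta(x(\alpha,e))\big).
\]
The map $e\mapsto\ell_\theta(x(\alpha,e))$ is continuous and, by \eqref{eq:ell}, differs from $e$ by at most $\rho$. It therefore takes the values $c$ and $c'$. So both $z$ and $z'$ are of the form $x(\alpha,e)$, which proves \eqref{eq:transport}.

Since $z\ne z'$, \eqref{eq:transport} shows that $D$ has no zero on the segment. Hence $0<D(\theta_1)\le c'-c$. If $\theta_1\in Z'$, then $\theta_1\in S_N$, and \eqref{eq:transport} gives
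\[
|z-z'|\le N\omega(D(\theta_1))\le N\omega(c'-c).
\]
Otherwise $|\theta_1-\theta|=\rho$, so $|\mu(z')-\mu(z)|\le(c'-c)/\rho$. By Lemma \ref{lem:basic}(ii) and \eqref{eq:ell},
\[
z-o=\Big(c-\theta\mu(z),\ \tfrac{\mu(z)}{n-2},\dots,\tfrac{\mu(z)}{n-2},\ -c-(1-\theta)\mu(z)\Big),
\]
and similarly for $z'$. Consequently,
\[
|z-z'|\le\Big(2+\frac2\rho\Big)(c'-c)\le\Big(2+\frac2\rho\Big)\frac{\omega(c'-c)}{\omega(1)}.
\]
Thus $(\theta_0,c_*)$ is tame, a contradiction.
\end{proof}

\section{Relating injective monotones to Gibbs distributions}\label{sec:gibbs}

Proposition \ref{prop:construction}(ii) gives exact agreement with the maximum entropy principle on a prescribed compact, symmetric and totally disconnected set. The next result shows that agreement on an open set, or almost everywhere on an open set, is impossible even if we give up stability.

\begin{proposition}\label{prop:gibbs}
If $u$ is an injective monotone of $\preceq_U$, then $A_u$ is nowhere dense in $\PO$.
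\end{proposition}

\begin{proof}
First, observe that
\begin{equation}\label{eq:revealed}
p\in A_u\ \text{ and }\ L_p(q)<0\quad\Longrightarrow\quad u(q)\le u(p).
\end{equation}
Indeed, $L_p(o)\ge H(o)-H(p)\ge0$. So some mixture $q'$ of $q$ and $o$ lies in $B_p$, and $u(q)\le u(q')\le u(p)$.

Suppose that $A_u$ is dense in a nonempty open set $W\subseteq\PO$. After shrinking $W$, we may assume that its elements have strictly decreasing positive entries. Since $H$ has no critical point there, we may also assume that $W$ has smooth coordinates ranging over an open box, the first of which is $H$.

Let $p,q\in W$ with $H(q)<H(p)$. Along the path from $p$ to $q$ that is straight in these coordinates, $H$ has constant negative derivative. A fine enough subdivision therefore gives points $p=p^0,p^1,\dots,p^k=q$ in $W$ with $L_{p^i}(p^{i+1})<0$ for all $i<k$. These inequalities survive small perturbations, so we can move $p^1,\dots,p^{k-1}$ into $A_u$. We can also move $p^0$ to a point $\tilde p\in A_u$ with $\tilde p\preceq_Up$. This is because the elements of $W$ whose first $n-1$ partial sums strictly exceed those of $p$ form an open set with $p$ in its closure. Applying \eqref{eq:revealed} repeatedly gives $u(q)\le u(\tilde p)\le u(p)$. We have shown that, on $W$,
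\begin{equation}\label{eq:refine}
H(q)<H(p)\quad\Longrightarrow\quad u(q)\le u(p).
\end{equation}

The box has dimension $n-1\ge2$. So, for each $h$ in the open interval $H(W)$, there are two distinct points of $W$ with entropy $h$. They are inequivalent, and hence their values under $u$ bound a nonempty open interval. By \eqref{eq:refine}, different values of $h$ give disjoint intervals. But $\R$ does not contain uncountably many disjoint nonempty open intervals.
\end{proof}

\section{Discussion}\label{sec:discussion}

Shannon entropy can be made injective, up to permutation, by a uniformly small change that keeps its superlevel sets convex and leaves most Gibbs distributions in place. With at least three outcomes, two losses cannot be avoided: the maximizers cannot be stable with an Osgood modulus, and a dense open set of Gibbs distributions must be given up.

\paragraph{Injective monotones.} The existence of injective monotones for $\preceq_U$, including upper semicontinuous ones, is due to \cite[Propositions 5 and 11]{HBG}. Later work by the same authors separates further classes of preorders \cite{HBGclass}, connects injective monotones with linear extensions and order dimension \cite{HBGdim}, and shows that majorization on three or more outcomes has no finite multi-utility of strict monotones \cite{HBGlaws}. Monotone preferences with a utility function and no indifference also appear in Mandler's work \cite{Mandler}. We know of no earlier result, positive or negative, on the modulus of continuity of the maximizers of an injective monotone. The last step in the proof of Proposition \ref{prop:gibbs} is Debreu's argument for the lexicographic plane \cite{Debreu}.

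\paragraph{Integrability of demand.} The map $x(\theta,c)$ plays the role of a demand function, and $h_t$ that of an expenditure function. The combination of Shephard's lemma with uniqueness for differential equations comes from the theory of recovering preferences from demand \cite{HU,MasColell,Hosoya}, where demand is usually assumed to be at least Lipschitz in income. Mas-Colell \cite{MasColell} showed that a merely continuous demand can arise from two different continuous preferences. Lemma \ref{lem:rigid} uses this method together with Osgood's criterion \cite{Osgood}. What we add is the rigidity that injectivity then forces, the category argument that reduces the lower bound to one energy function, and the matching construction.

\paragraph{Branching families of graphs.} Lavrentieff \cite{Lavrentieff} and Hartman \cite{Hartman} constructed continuous differential equations with several solutions through every point. The graphs of the functions $\tau_s$ branch in a similar way. Here they must also separate all inequivalent points and remain uniformly close to constants in $C^2$. Osgood's condition is known to be sharp in other settings, such as the continuity equation \cite{CK}. Prescribing gradients off a set of small measure, as in Lemma \ref{lem:tau}(ii), is in the spirit of Alberti's Lusin-type theorem \cite{Alberti}.

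\paragraph{Open questions.} We do not know whether upper semicontinuity can be dropped from Proposition \ref{prop:single}. Moreover, \eqref{eq:tau} is an infinite construction, so it does not answer the request in \cite{HBG} for injective monotones with a simple formula.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:phi}}\label{app:phi}

The maximizer is unique by \eqref{eq:strong}. It has full support, because $B(E,c)$ contains a distribution of full support and $-t\log t$ has infinite slope at zero. Let $M$ be the matrix $E$ with the row $(1,\dots,1)$ appended. By concavity, a positive vector $p$ is the maximizer exactly when
\[
\nabla H(p)-v=M^\top\lambda,\qquad Mp=(c,1)
\]
for some $\lambda$. The Jacobian of this system in $(p,\lambda)$ is invertible, since $\nabla^2H$ is negative definite and $M$ has independent rows. So $\Phi$ is smooth by the implicit function theorem. Finally, let $p=\Phi(E,c,v)$ and $p'=\Phi(E,c,v')$. Adding the two corresponding instances of \eqref{eq:strong} gives $|p-p'|^2\le\langle v'-v,p-p'\rangle$, and the Lipschitz bound follows. \qed

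\subsection{Proof of Lemma \ref{lem:psi}}\label{app:psi}

We first build a step function that approaches its extreme values slowly enough. Let $b_j=2^{-j}/\omega(2^{-j})$ for $j\ge1$. Then
\[
\sum_jb_j\le2\int_0^1\frac{dr}{\omega(r)}<\infty .
\]
In particular, $r/\omega(r)\to0$ as $r\to0$. Choose positive numbers $\lambda_j$ with
\[
\sum_j\lambda_j=1,\qquad b_j/\lambda_j\to0,\qquad\inf_jj^2\lambda_j>0 .
\]
For example, normalize the summable sequence $b_j(\sum_{i\ge j}b_i)^{-1/2}+j^{-2}$. Put $t_0=0$ and $t_j=\lambda_1+\dots+\lambda_j$. Take a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and define
\[
\gamma(t)=\sum_{j\ge1}2^{-j}\chi\Big(\frac{t-t_{j-1}}{\lambda_j}\Big),\qquad\beta(t)=\gamma(t)-\gamma(-t).
\]
Since $\sum_j2^{-j}\lambda_j^{-m}<\infty$ for every $m$, the function $\beta:\R\to[-1,1]$ is smooth. It is odd and equals $1$ on $[1,\infty)$. For $t_{j-1}\le|t|\le t_j$, we have $2^{-j}\le1-|\beta(t)|\le2^{1-j}$ and
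\[
|\beta'(t)|\le\|\chi'\|_\infty\frac{2^{-j}}{\lambda_j}\le\|\chi'\|_\infty\frac{b_j}{\lambda_j}\,\omega(1-|\beta(t)|).
\]
For $|t|\ge1$ we have $\beta'(t)=0$. Hence, for every $\kappa>0$, there is $a_0>0$ such that
\begin{equation}\label{eq:flat}
|\beta'|\le\kappa\,\omega(1-|\beta|)\qquad\text{wherever }1-|\beta|\le a_0 .
\end{equation}

Now let $p\not\sim q$. The set of nonincreasing elements of $G\cup\{p^\downarrow,q^\downarrow\}$ is compact and totally disconnected. It therefore splits into two disjoint compact sets, one containing $p^\downarrow$ and the other $q^\downarrow$. Their orbits under permutations are disjoint compact sets that together cover $G$. Choose a smooth, compactly supported $\varphi:\R^n\to[-1,1]$ that is $1$ near the first of these sets and $-1$ near the second. Averaging over permutations makes $\varphi$ symmetric and preserves these properties.

The function $\psi=\beta\circ\varphi$ is smooth, symmetric and compactly supported. It is $1$ near $p$, it is $-1$ near $q$, and its gradient vanishes on $G$. The same $\psi$ thus serves for all pairs near $(p,q)$. Since the space of inequivalent pairs is second countable, countably many such functions $\psi_k$ serve for all pairs. This proves (i) and (ii).

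For (iii), fix $k$ and write $a=1-|\psi_k|$. The corresponding $\varphi$ has bounded gradient. So \eqref{eq:flat} provides $a_0>0$ such that $|\nabla\psi_k|\le\varepsilon2^{-k}\omega(a)$ wherever $a\le a_0$. At those points, (iii) holds for any $\eta_k\le1$, because $\eta_k\omega(a)\le\omega(\eta_ka)$. At the remaining points it suffices that
\[
\eta_k\sup|\nabla\psi_k|\le\varepsilon2^{-k}\omega(\eta_ka_0).
\]
This holds for small $\eta_k$, because $r/\omega(r)\to0$. \qed

\subsection{Proof of Lemma \ref{lem:tau}}\label{app:tau}

Let $M_k$ bound the values, gradients and Hessians of the $2^{k-1}$ functions $\psi_k\prod_{l<k}(1\pm\psi_l)$. This bound does not depend on the integers $j_l$. Choose $j_1<j_2<\cdots$ so that $\delta_k\coloneqq2^{-j_k}$ satisfies
\begin{equation}\label{eq:scales}
M_k\delta_k\le\varepsilon2^{-k}\qquad\text{and}\qquad2^k\delta_k\le\eta_k .
\end{equation}
Write $P_N(\sigma,p)$ for the product in \eqref{eq:tau} and $\tau^N_s(p)$ for its integral over $[0,s]$, with $P_0=1$ and $\tau_s^0=s$.

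Call the intervals $[2i\delta_k,2(i+1)\delta_k)$, for integers $i\ge0$, the \emph{$k$-cells}. On a $k$-cell, the waves $R_l$ with $l<k$ are constant. The wave $R_k$ is $1$ on the first half and $-1$ on the second. For $l>k$, the wave $R_l$ is $\delta_k$-periodic, and each half of a $k$-cell is a union of $l$-cells.

(i) The integral of $R_kP_{k-1}$ over a complete $k$-cell vanishes. Hence
\[
\tau^k_s(p)-\tau^{k-1}_s(p)=\psi_k(p)\,P_{k-1}(s,p)\operatorname{dist}(s,2\delta_k\mathbb Z).
\]
By \eqref{eq:scales}, this difference and its first two derivatives in $p$ are bounded by $\varepsilon2^{-k}$. So $\tau^N$ converges uniformly in $(s,p)$, together with these derivatives, and (i) follows. Continuity and symmetry pass to the limit. So does monotonicity in $s$, which holds because $P_N\ge0$.

(ii) On $G$, every $\nabla\psi_k$ vanishes, and hence so does every $\nabla\tau^N_s$.

(iii) Fix $p$, $N$ and $s<t$. Put $D=\tau^N_t(p)-\tau^N_s(p)$, and let $P_{N,k}$ be $P_N$ with its $k$-th factor omitted. Then
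\begin{equation}\label{eq:gradient}
\nabla\tau^N_t(p)-\nabla\tau^N_s(p)=\sum_{k=1}^NI_k\nabla\psi_k(p),\qquad I_k\coloneqq\int_s^tR_k(\sigma)P_{N,k}(\sigma,p)\,d\sigma .
\end{equation}
Fix $k$ and put $a=1-|\psi_k(p)|$. If $a=0$, the $k$-th term vanishes by Lemma \ref{lem:psi}(iii). Otherwise, we bound $I_k$ in two ways.

First, the omitted factor is at least $a$, so $a|I_k|\le D$.

Second, $P_{N,k}$ repeats on the two halves of each $k$-cell, so complete $k$-cells contribute nothing to $I_k$. On half a $k$-cell, the product of the factors with $l<k$ is at most $2^{k-1}$. The product of the factors with $l>k$ has mean one there. To see this, expand it and note that a nonempty product of distinct waves, with largest index $l$, integrates to zero over every $l$-cell. Thus $P_{N,k}$ has integral at most $2^{k-1}\delta_k$ over each half. Since $R_k$ has opposite signs on the two halves, an incomplete $k$-cell contributes at most $2^{k-1}\delta_k$ in absolute value. There are at most two incomplete cells, so $|I_k|\le2^k\delta_k\le\eta_k$.

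Together, these bounds give $a|I_k|\le r\coloneqq\min\{D,a\eta_k\}$. By Lemma \ref{lem:psi}(iii) and concavity,
\[
|I_k|\,|\nabla\psi_k(p)|\le\varepsilon2^{-k}\,\frac{r}{a\eta_k}\,\omega(a\eta_k)\le\varepsilon2^{-k}\omega(r)\le\varepsilon2^{-k}\omega(D).
\]
Summing over $k$ in \eqref{eq:gradient} and letting $N\to\infty$ proves (iii).

(iv) Choose $k$ with $\psi_k(p)=1$ and $\psi_k(q)=-1$. The wave $R_k$ is constant on $[s,s')$ for some $s'>s$. On that interval, the factor $1+\psi_kR_k$ vanishes identically at one of the two points $p,q$. At that point, $\tau^N_{s'}=\tau^N_s$ for all $N\ge k$. \qed

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

(i) Since $\ell_\theta(o)=0<c<\ell_\theta(p)$, moving $p$ towards $o$ reaches the set $\{\ell_\theta=c\}$, and this strictly increases $u$.

(ii) Let $z$ be a maximizer. If $(E_\theta)_i=(E_\theta)_j$ and $z_i\ne z_j$, averaging these two entries preserves the constraint and strictly increases $u$, which is impossible. If $(E_\theta)_i>(E_\theta)_j$ and $z_i<z_j$, exchanging them preserves $u$ and strictly increases $\ell_\theta$, contrary to (i). As $E_\theta$ is nonincreasing, so is $z$. The remaining claims hold because $u$ is injective on nonincreasing distributions.

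(iii) If $h_t(\theta)>c$, some $p$ satisfies $u(p)\ge t$ and $\ell_\theta(p)>c$. Then $V(\theta,c)>t$ by (i). If $V(\theta,c)\ge t$, then $x(\theta,c)\in\{u\ge t\}$, so $h_t(\theta)\ge c$.

(iv) By (iii), $x(\alpha,e)\in\{u\ge t\}$ for $0<e<h_t(\alpha)$. Letting $e\uparrow h_t(\alpha)$ shows that $y_t(\alpha)$ lies in the closure of $\{u\ge t\}$. The affine function $\alpha'\mapsto\ell_{\alpha'}(y_t(\alpha))$ therefore lies below $h_t$ and touches it at $\alpha$. Its slope $\mu(y_t(\alpha))$ equals $h_t'(\alpha)$ whenever $\alpha\in(0,1)$ and this derivative exists. As $h_t$ is Lipschitz, that is the case almost everywhere.

(v) We have $h_t(\alpha)\to h_t(\theta)=c$, so $y_t(\alpha)$ is defined for $\alpha$ near $\theta$. The set $\{u\ge t\}$ is now closed, so it contains $y_t(\alpha)$ by the proof of (iv). Any limit point $y$ of $y_t(\alpha)$ as $\alpha\to\theta$ thus satisfies $u(y)\ge V(\theta,c)$ and $\ell_\theta(y)=c$. By (ii), $y=x(\theta,c)$. Since $\PO$ is compact, the convergence follows. \qed

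\begin{thebibliography}{99}

\bibitem{Alberti} G. Alberti. A Lusin type theorem for gradients. \emph{Journal of Functional Analysis}, 100:110--118, 1991.

\bibitem{CK} R. Colombo and A. Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv:2601.12096, 2026.

\bibitem{Debreu} G. Debreu. Representation of a preference ordering by a numerical function. In \emph{Decision Processes}, pages 159--165. Wiley, 1954.

\bibitem{HBG} P. Hack, D. A. Braun, and S. Gottwald. Representing preorders with injective monotones. arXiv:2107.14669, 2021.

\bibitem{HBGclass} P. Hack, D. A. Braun, and S. Gottwald. The classification of preordered spaces in terms of monotones: complexity and optimization. arXiv:2202.12106, 2022.

\bibitem{HBGdim} P. Hack, D. A. Braun, and S. Gottwald. On a geometrical notion of dimension for partially ordered sets. arXiv:2203.16272, 2022.

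\bibitem{HBGlaws} P. Hack, D. A. Braun, and S. Gottwald. Majorization requires infinitely many second laws. arXiv:2207.11059, 2022.

\bibitem{Hartman} P. Hartman. A differential equation with non-unique solutions. \emph{American Mathematical Monthly}, 70:255--259, 1963.

\bibitem{Hosoya} Y. Hosoya. Non-smooth integrability theory. arXiv:2203.04770, 2022.

\bibitem{HU} L. Hurwicz and H. Uzawa. On the integrability of demand functions. In \emph{Preferences, Utility, and Demand}, pages 114--148. Harcourt Brace Jovanovich, 1971.

\bibitem{Jaynes} E. T. Jaynes. Information theory and statistical mechanics. \emph{Physical Review}, 106:620--630, 1957.

\bibitem{Lavrentieff} M. Lavrentieff. Sur une \'equation diff\'erentielle du premier ordre. \emph{Mathematische Zeitschrift}, 23:197--209, 1925.

\bibitem{Mandler} M. Mandler. The lexicographic method in preference theory. \emph{Economic Theory}, 71, 2021.

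\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.

\bibitem{MasColell} A. Mas-Colell. The recoverability of consumers' preferences from market demand behavior. \emph{Econometrica}, 45:1409--1430, 1977.

\bibitem{Osgood} W. F. Osgood. Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. \emph{Monatshefte f\"ur Mathematik und Physik}, 9:331--345, 1898.

\bibitem{Riesz} F. Riesz. \"Uber die Fourierkoeffizienten einer stetigen Funktion von beschr\"ankter Schwankung. \emph{Mathematische Zeitschrift}, 2:312--315, 1918.

\end{thebibliography}

\end{document}
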